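\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tW}{\widetilde W}
\newcommand{\tH}{\widetilde H}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{Graph Regularized NMF with $\ell_{2,0}$-norm:\\ Convergence and Sharp Rates of accPALM without Bounded Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph regularized nonnegative matrix factorization (GNMF) with an $\ell_{2,0}$-norm constraint combines clustering with feature selection. Wang and Min solve this model by an accelerated proximal method, accPALM, and state that its iterates converge to a critical point. However, their proof needs bounded iterates, and the statement fails without them. We give a convergence theory that covers unbounded runs as well. The coefficient matrix is always bounded, and either the iterates converge with finite length or the norm of the basis matrix tends to infinity. In both cases the graph penalty tends to zero, and every rescaled limit point is critical for the model without the graph. For almost every data matrix, the whole sequence of reconstructions converges. The objective converges at the rate $O(k^{-1/2})$ whatever the Kurdyka--\L{}ojasiewicz exponent is, and this rate is attained. Below an explicit objective threshold we determine the exact order of convergence, which is never faster than $1/k$.
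\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) approximates a data matrix $X$ by a product $WH$ of two nonnegative matrices \cite{LS}. Graph regularized NMF (GNMF) adds a penalty $\lambda\Tr(HLH^T)$, where $L$ is the Laplacian of a similarity graph on the samples \cite{Cai}. To select features, Wang and Min \cite{WM} also limit the number of nonzero rows of $W$. They solve the resulting model, GNMF\_$\ell_{20}$, by accPALM, a version of proximal alternating linearized minimization (PALM) with extrapolation and restarts.

Theorem 1 of \cite{WM} states that the iterates have finite length and converge to a critical point. Theorem 2 gives rates in terms of an unknown Kurdyka--\L{}ojasiewicz (K\L) exponent. Both rest on the boundedness of the iterates, which is used in the proof of their Lemma 3 but is not established.

This gap cannot be filled. Replacing $(W,H)$ by $(tW,H/t)$ preserves the fit and divides the penalty by $t^2$, and as a result every critical point satisfies $HL=0$ \cite{Yang}. On a connected graph, such a point gives all samples the same representation. A run whose objective falls below that of all these trivial factorizations therefore cannot converge to a critical point. These are the runs of practical interest. The known remedies change the model or add a term to the gradient, and do not describe what PALM or accPALM does.

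This paper describes it. The main contributions are the following.
\begin{enumerate}
\item We prove a global convergence theorem with no boundedness hypothesis (Theorem~\ref{thm:global}). The conclusion of \cite{WM} holds unless $\|W^k\|\to\infty$. In either case the rescaled iterates approach the critical set of the model with $\lambda=0$. For $X$ outside a proper algebraic set, $W^kH^k$ converges, at a rate whose exponent does not depend on the data.
\item We prove that the objective converges at the rate $O(k^{-1/2})$, with no K\L\ exponent in the bound (Theorem~\ref{thm:rate}). For runs that beat the trivial factorizations we obtain matching upper and lower bounds, and give conditions for the orders $k^{-1/2}$ and $k^{-1}$.
\item We give examples attaining both orders. The first also refutes the main theorem of \cite{WM} as stated.
\end{enumerate}

\section{Related work}

\subsection{GNMF and scale transfer}
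Gu, Ding and Han \cite{GDH} identified the scale transfer problem in GNMF and proposed a constrained model. Cohen and Leplat \cite{CL} show that a scale invariant model with an unpenalized factor has the same infimum as the unregularized model. They also show on a toy problem that unbalanced factors can slow an alternating method.

The closest work is that of Yang \cite{Yang}. It proves that criticality forces $HL=0$ in graph regularized factorizations, and it obtains finite length and K\L\ rates without assuming bounded iterates. Its method adds a control potential with compact sublevel sets to the block updates, and its rates depend on the K\L\ exponent. We add no potential, allow the iterates to escape, and obtain explicit exponents.

\subsection{PALM and its analysis}
The convergence theorems for PALM \cite{BST} and its inertial versions \cite{PS,XY} require bounded iterates or a finite limit point. From the inertial analyses we take the device of adding a kinetic term to the objective.

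Several other ideas below have known sources. Lemma~\ref{lem:loj} is a coordinatewise variant of the Bochnak--\L{}ojasiewicz inequality, proved by the curve argument used for critical values at infinity \cite{KMP,KOS}. Lemma~\ref{lem:balance} is a discrete, weighted form of the balance law for gradient flows on factorizations \cite{DHL}. Controlling the objective gap times a power of the norm, as in Lemma~\ref{lem:growth}, is an idea from \cite{KMP}. The finiteness in Lemma~\ref{lem:generic} is the semialgebraic counterpart of the finiteness of the Euclidean distance degree \cite{ED}. We use standard facts on semialgebraic sets (choice, stratification, dimension and Puiseux expansion) from \cite{BCR}.

\section{Framework}

This section fixes the model and the algorithm, and then gives the convergence analysis.

\subsection{GNMF\_$\ell_{20}$}
Let $X\in\R_+^{p\times n}$, $\lambda>0$ and $1\le s\le p$. Let $L\ne0$ be the Laplacian of a graph on the $n$ samples with nonnegative weights. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Let $\cW$ be the set of matrices in $\R_+^{p\times r}$ with at most $s$ nonzero rows, and let $\cD=\cW\times\R_+^{r\times n}$. For $z=(W,H)$ put
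\[
f(z)=\tfrac12\|X-WH\|^2,\qquad g(H)=\lambda\Tr(HLH^T),\qquad F=f+g .
\]
Note that $\lambda\|HL\|^2\le\|L\|_2\,g(H)$. The model minimizes $J=F+\iota_\cD$, where $\iota_\cD$ is the indicator function of $\cD$. The model without the graph minimizes $J_0=f+\iota_\cD$.

Let $w_j$ be the columns of $W$ and $h_j$ the rows of $H$. The rank-one terms $T_j=w_jh_j$ form a tuple $T$. The \emph{balanced form} of $z$ is the unique nonnegative pair with the same $T$ and with $\|w_j\|=\|h_j\|$ for every $j$. It depends continuously on $T$, and it lies in $\cD$ if $z$ does.

Call $z\in\cD$ a \emph{KKT point} of $\phi\in\{F,f\}$ if there is a set $S$ of $s$ rows, containing the nonzero rows of $W$, such that
\[
\partial_i\phi(z)\ge0,\qquad z_i\,\partial_i\phi(z)=0
\]
for all coordinates $z_i$ in $H$ and in the rows $S$ of $W$. Such a point is critical: $0\in\partial(\phi+\iota_\cD)(z)$ for the limiting subdifferential. Indeed, on a zero row in $S$ the gradient is a row of $-XH^T\le0$, so it vanishes. Replace these rows by small positive rows to get $W'$. Near $W'$, the set $\cW$ is the convex cone of nonnegative matrices supported on $S$, and $-\nabla_W\phi(z)$ is normal to it at $W'$. Now let $W'\to W$.

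We use two thresholds,
\[
J^\flat=\inf\{f(z):z\in\cD,\ HL=0\},\qquad
J^\sharp=\inf\{f(z):z\in\cD,\ h_jL=0\text{ for some }j\}\le J^\flat .
\]
On a connected graph, $J^\flat$ is the best fit with all rows of $H$ constant, and $J^\sharp$ is the best fit with at least one constant row.

\subsection{The accPALM algorithm}
Let $\Pi(Y)$ keep $s$ rows of largest norm of the positive part $Y_+$ and set the other rows to zero, with ties broken arbitrarily. This is a nearest point of $\cW$ to $Y$. The partial gradients used in step $k$ have Lipschitz constants
\[
L_W^k=\|H^k\|_2^2,\qquad L_H^k=\|W^{k+1}\|_2^2+2\lambda\|L\|_2 .
\]

\begin{algorithm}[h]
\caption{accPALM \cite[Algorithm 3]{WM}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $z^{-1}=z^0\in\cD$ and $\beta\in[0,1)$.
\FOR{$k=0,1,\dots$}
\STATE Choose $\beta_k\in[0,\beta]$ by any rule.
\STATE $\tilde z^k=(\tW^k,\tH^k)=z^k+\beta_k(z^k-z^{k-1})$
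\STATE $W^{k+1}=\Pi\big(\tW^k-c_k^{-1}\nabla_WF(\tW^k,H^k)\big)$
\STATE $H^{k+1}=\big(\tH^k-d_k^{-1}\nabla_HF(W^{k+1},\tH^k)\big)_+$
\STATE If $F(z^{k+1})>F(z^k)-\rho_k\|z^{k+1}-\tilde z^k\|^2$, set $\beta_k=0$ and redo lines 4--6 once.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All symbols below refer to the step that is finally kept, and $S_k$ is the set of rows that $\Pi$ keeps in that step. The case $\beta=0$ is PALM.

\subsection{Convergence analysis}
The following conditions on the parameters are in force throughout this subsection.

\begin{assumption}\label{ass}
There are constants $\Gamma\ge\gamma>1$, $\rho>0$ and $\mu\ge0$ such that
\[
\gamma(L_W^k+\mu)\le c_k\le\Gamma(L_W^k+\mu),\qquad L_H^k\le d_k\le\Gamma L_H^k,\qquad \rho_k\ge\rho c_k .
\]
If $\mu=0$, then $X$ has no zero column, and $H^k\ne0$ for all $k$, so that the steps are defined.
\end{assumption}

The standard choice is $c_k=\gamma L_W^k$, $d_k=\gamma L_H^k$ and $\rho_k=\frac12(c_k-L_W^k)$. A positive $\mu$ covers the usual safeguard that keeps $c_k$ away from zero.

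In \cite{WM} the constant in the test is $\rho_0=\frac12\min\{c_k-L_W^k,d_k-L_H^k\}$, whereas the standard choice uses the first entry of this minimum. With the standard $c_k,d_k$, the minimum itself satisfies Assumption~\ref{ass} on every run on which $c_k/d_k$ is bounded. We exclude $c_k=L_W^k$, which gives $\rho_0=0$; the proof in \cite{WM} divides by $\rho_0$. The runs to which that proof applies, namely those with $z^k,c_k,d_k$ bounded and $\rho_0$ bounded away from zero, all satisfy Assumption~\ref{ass} with some $\mu>0$.

We write $x_k\lesssim y_k$ if $x_k\le Cy_k$ for all large $k$, and $x_k\asymp y_k$ if also $y_k\lesssim x_k$. Constants may depend on the run. Define
\[
\omega(W)=\Big(1+\sum_j\|w_j\|^4\Big)^{1/4},\qquad \nu(H)=(\mu+\|H\|^2)^{1/2}.
\]
Both functions are $1$-Lipschitz. Put $\omega_k=\omega(W^k)$, $\nu_k=\nu(H^k)$ and $\kappa_k=\omega_k\nu_k$. Then $\omega_k\asymp1+\|W^k\|$, $c_k\asymp\nu_k^2$ and $d_k\asymp\omega_{k+1}^2$. Finally let
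\[
a_k=\|W^k-W^{k-1}\|,\qquad b_k=\|H^k-H^{k-1}\|,\qquad \delta_k=J(z^k)-J(z^{k+1}).
\]

\begin{lem}[Descent properties]\label{lem:descent}
(i) $J(z^k)$ is nonincreasing, with a limit $J_\infty\ge0$, and $\|w_j^k\|\|h_j^k\|\lesssim1$ for every $j$.

(ii) $a_k=o(\omega_k)$, $b_k=o(\nu_k)$ and $\kappa_k\gtrsim1$. In particular $\omega_{k+1}/\omega_k\to1$ and $\nu_{k+1}/\nu_k\to1$.

(iii) There are $q\in(0,1)$ and $K_k\asymp\nu_k^2a_k^2+\omega_k^2b_k^2$ such that $K_{k+1}\le qK_k+\delta_k/2$ for large $k$.
\end{lem}

\begin{proof}
(i) Each block update minimizes a quadratic model centered at the extrapolated point. Compare its value with the value at the previous block, and use the descent lemma and the convexity of $F$ in that block. For $H$, use also that the model is strongly convex and is minimized over a convex set. This gives
\begin{align}
F(W^{k+1},H^k)+\tfrac12(c_k-L_W^k)\|W^{k+1}-\tW^k\|^2&\le F(z^k)+\tfrac12c_k\beta_k^2a_k^2,\label{eq:W}\\
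F(z^{k+1})+\tfrac12d_kb_{k+1}^2&\le F(W^{k+1},H^k)+\tfrac12d_k\beta_k^2b_k^2.\label{eq:H}
\end{align}
Either the test in line 7 was passed or $\beta_k=0$. In both cases $\delta_k\ge0$ and
\begin{equation}\label{eq:test}
\nu_k^2\|W^{k+1}-\tW^k\|^2\lesssim\delta_k .
\end{equation}
Hence $\delta_k\to0$ and $W^kH^k$ is bounded. Since $0\le w_j^kh_j^k\le W^kH^k$ entrywise, (i) follows.

(ii) From \eqref{eq:test}, and from the sum of \eqref{eq:W} and \eqref{eq:H},
\begin{equation}\label{eq:rec}
a_{k+1}\le\beta a_k+C\frac{\sqrt{\delta_k}}{\nu_k},\qquad
b_{k+1}\le\beta b_k+C\frac{\sqrt{\delta_k}+\nu_ka_k}{\omega_{k+1}}.
\end{equation}

We first show that $\nu_k(\omega_k+a_k)\gtrsim1$. This is clear if $\mu>0$. Let $\mu=0$, and suppose that this quantity tends to zero along a subsequence. Along it $\nu_k\tW^k\to0$, so $\nu_kW^{k+1}\to0$ by \eqref{eq:test}. The argument $Y^k$ of $\Pi$ in line 5 satisfies
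\[
\nu_kY^k=\nu_kc_k^{-1}X(H^k)^T+o(1).
\]
Since $X$ has no zero column, the entries of $X(H^k)^T$ have sum $\gtrsim\|H^k\|=\nu_k$. So $\nu_kY^k$ has an entry $\gtrsim1$, and $\nu_k\|\Pi(Y^k)\|\gtrsim1$. This is a contradiction.

Next we record an elementary fact. Suppose that $x_k>0$, $y_k\ge0$ and
\[
|x_{k+1}-x_k|\le y_{k+1}\le\beta y_k+o(x_k+y_k).
\]
Then either $y_k/x_k\to0$, or $x_k\to0$ geometrically. To see this, fix $\beta<\beta'<1$ and $0<\epsilon\le1-\beta'$. For large $k$, the inequality $y_k\le\epsilon x_k$ implies $y_{k+1}\le\beta'\epsilon x_k$ and $x_{k+1}\ge\beta'x_k$, so it persists. If instead $y_k>\epsilon x_k$ for all large $k$, then eventually $y_{k+1}\le\beta'y_k$, and $x_k$ decays geometrically.

By \eqref{eq:rec}, the fact applies to $(x_k,y_k)=(\omega_k,a_k)$. Since $\omega_k\ge1$, we get $a_k=o(\omega_k)$. Thus $\omega_{k+1}/\omega_k\to1$ and $\kappa_k\gtrsim1$. The second inequality in \eqref{eq:rec} now reads $b_{k+1}\le\beta b_k+o(\nu_k)$, so the fact applies to $(\nu_k,b_k)$. Geometric decay is impossible because $\nu_k\gtrsim1/\omega_k$ and $\omega_k^{1/k}\to1$.

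(iii) Put $A_k=\nu_k^2a_k^2$ and $B_k=\omega_k^2b_k^2$, and fix $q_0\in(\beta^2,1)$. By (ii), \eqref{eq:rec} and Young's inequality, for large $k$,
\[
A_{k+1}\le q_0A_k+C\delta_k,\qquad B_{k+1}\le q_0B_k+C(\delta_k+A_k).
\]
Take $K_k=\epsilon(A_k+\epsilon B_k)$ and $q=q_0+\epsilon C$ with $\epsilon>0$ small.
\end{proof}

For large $k$ define
\[
e_k=J(z^k)-J_\infty,\qquad E_k=e_k+K_k,\qquad \sigma_k=(E_k-E_{k+1})^{1/2}.
\]
Lemma~\ref{lem:descent}(iii) gives $E_k-E_{k+1}\ge\delta_k/2+(1-q)K_k$. Hence $E_k\downarrow0$, $\sigma_k\to0$ and $\delta_k+K_k+K_{k+1}\lesssim\sigma_k^2$. Consequently
\begin{gather}
\nu_k(a_k+a_{k+1})+\omega_k(b_k+b_{k+1})\lesssim\sigma_k,\qquad E_k-e_{k+1}\lesssim\sigma_k^2,\label{eq:step}\\
\|T^{k+1}-T^k\|+|\kappa_{k+1}-\kappa_k|\lesssim\sigma_k.\label{eq:T}
\end{gather}

For a polynomial $\phi$, let $\nabla^\circ\phi(z)$ be the gradient restricted to the nonzero coordinates of $z$, and let
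\[
\cR_\phi(z)=\sum_i|z_i\,\partial_i\phi(z)|\le\|z\|\,\|\nabla^\circ\phi(z)\| .
\]

\begin{lem}[A weighted subgradient bound]\label{lem:sub}
There is $(P^k,Q^k)\in\partial J(z^{k+1})$ with $\|P^k\|\lesssim\nu_k\sigma_k$ and $\|Q^k\|\lesssim\omega_k\sigma_k$ such that
\[
\nabla_WF(z^{k+1})\ge P^k\ \text{ on the rows }S_k,\qquad \nabla_HF(z^{k+1})\ge Q^k,
\]
with equality at the positive coordinates of $z^{k+1}$. Moreover,
\begin{equation}\label{eq:g}
2g(H^{k+1})\le\cR_F(z^{k+1})\lesssim\kappa_k\sigma_k .
\end{equation}
\end{lem}

\begin{proof}
Write $+$ for the index $k+1$ and omit the index $k$. Set
\begin{align*}
P&=\nabla_WF(z^+)-\nabla_WF(\tW,H)-c(W^+-\tW),\\
Q&=\nabla_HF(z^+)-\nabla_HF(W^+,\tH)-d(H^+-\tH).
\end{align*}
The inclusion is the optimality condition for the two projections. The inequalities and equalities hold because $Y_+-Y\ge0$, with equality where $Y_+>0$.

By \eqref{eq:step}, $\|Q\|\le2d\|H^+-\tH\|\lesssim\omega\sigma$ and $c\|W^+-\tW\|\lesssim\nu\sigma$. Also
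\[
\nabla_WF(z^+)-\nabla_WF(\tW,H)=(W^+H^+-X)(H^+-H)^T+(W^+H^+-\tW H)H^T .
\]
Since $\|W^+H^+-\tW H\|\lesssim\sigma$, this has norm $\lesssim\sigma/\omega+\nu\sigma\lesssim\nu\sigma$. Finally,
\[
2g(H^+)=\langle H^+,\nabla_HF(z^+)\rangle-\langle W^+,\nabla_WF(z^+)\rangle\le\cR_F(z^+)\le\|W^+\|\|P\|+\|H^+\|\|Q\|.\qedhere
\]
\end{proof}

Suppose that $E_k=0$ for some large $k$. Then the sequence is eventually constant. By Lemma~\ref{lem:sub}, its limit is a KKT point of $F$ with $HL=0$. The limit and its balanced form are then KKT points of $f$, and $J_\infty\ge J^\flat$. Both theorems below are immediate in this case, so from now on we assume that $E_k>0$.

\begin{lem}[\L{}ojasiewicz inequalities without compactness]\label{lem:loj}
Let $\phi$ be a polynomial on $\R^N$ and let $v\in\R$. There are $C,\epsilon>0$ and $\eta\in(0,\frac12]$ such that, whenever $0<\phi(z)-v<\epsilon$,
\begin{align}
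\phi(z)-v&\le C\,\cR_\phi(z),\label{eq:BL}\\
(\phi(z)-v)^{1-\eta}&\le C\big[(1+\|z\|)\cR_\phi(z)+\|\nabla^\circ\phi(z)\|\big].\label{eq:KL}
\end{align}
\end{lem}

\begin{proof}
The infimum of $\cR_\phi$ on $\{\phi=v+t\}$ is a semialgebraic function of $t$. If \eqref{eq:BL} fails for all $C$ and $\epsilon$, this function is $o(t)$ as $t\downarrow0$. Choose a semialgebraic curve with $\phi(z(t))=v+t$ and $\cR_\phi(z(t))=o(t)$. For small $t$, each coordinate is zero or has a Puiseux expansion, so $|t\dot z_i|\le C|z_i|$. Then
\[
t=\sum_i\partial_i\phi(z)\,t\dot z_i\le C\,\cR_\phi(z)=o(t),
\]
a contradiction.

If \eqref{eq:KL} fails for all $C,\epsilon,\eta$, then by Puiseux expansion the infimum of the bracket on $\{\phi=v+t\}$ is $O(t)$. Choose a semialgebraic curve on these level sets along which the bracket is $O(t)$. By \eqref{eq:BL} the curve is bounded, so $t\|\dot z\|\to0$. Then $t\le\|\nabla^\circ\phi(z)\|\,t\|\dot z\|=o(t)$, again a contradiction.
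\end{proof}

Apply the lemma to $F$ at $z^{k+1}$ with $v=J_\infty$, taking $\eta$ small enough to serve for $f$ too. With Lemma~\ref{lem:sub} and \eqref{eq:step}, this gives
\begin{equation}\label{eq:L12}
E_k\lesssim\kappa_k\sigma_k,\qquad E_k^{1-\eta}\lesssim\omega_k^2(1+\nu_k)^2\sigma_k .
\end{equation}
We also claim that for each $M$ there is $C_M$ such that, for large $k$,
\begin{equation}\label{eq:L3}
\kappa_k\le M\quad\Longrightarrow\quad E_k\le C_M\big(\sigma_k^{1+\eta}+\omega_k^{-2}\big).
\end{equation}
Indeed, for these $k$ the points $z'=(W^{k+1}/\omega_k,\omega_kH^{k+1})$ are bounded, and $f(z')=f(z^{k+1})\le J(z^{k+1})$. With constants depending on $M$, Lemma~\ref{lem:sub} gives
\[
\|\nabla^\circ f(z')\|\le\omega_k\|P^k\|+\omega_k^{-1}\big(\|Q^k\|+2\lambda\|H^{k+1}L\|\big)\lesssim\sigma_k+\omega_k^{-2}.
\]
So \eqref{eq:KL} for $f$ gives $f(z^{k+1})-J_\infty\lesssim\sigma_k^{1+\eta}+\omega_k^{-2}$. Add $g(H^{k+1})\lesssim\nu_k^2\lesssim\omega_k^{-2}$ and use \eqref{eq:step} to obtain \eqref{eq:L3}.

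To turn \eqref{eq:L12} into an explicit rate, we must bound the growth of $\kappa_k$. The next lemma shows that the norms of the factors can grow much less than the step lengths suggest. For a real sequence $x_k$, write
\[
\hat x_k=x_k+\frac{\beta}{1-\beta}(x_k-x_{k-1})_+ .
\]

\begin{lem}[Approximate balance]\label{lem:balance}
Let $u_k=\log\omega_k$ and $v_{j,k}=\|h_j^k\|^4$. Then
\begin{equation}\label{eq:uv}
\hat u_{k+1}-\hat u_k\lesssim\min\Big\{\frac{\sigma_k}{\kappa_k},\ \frac{\sigma_k+\omega_k^{-2}}{\kappa_k^2}\Big\},\qquad
\hat v_{j,k+1}-\hat v_{j,k}\lesssim\frac{\nu_k^2\sigma_k}{\omega_k^2}.
\end{equation}
\end{lem}

\begin{proof}
We use the notation of the proof of Lemma~\ref{lem:sub}. Put $\xi_j=\langle w_j^+,w_j^+-\tilde w_j\rangle$ and $\zeta_j=\langle h_j^+,h_j^+-\tilde h_j\rangle$. Each projection either leaves an entry unchanged or sets it to zero. Therefore
\[
c\,\xi_j=\langle X-\tW H,\,w_j^+h_j\rangle,\qquad
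d\,\zeta_j=\langle X-W^+\tH,\,w_j^+h_j^+\rangle-2\lambda\tilde h_jL(h_j^+)^T .
\]
By Lemma~\ref{lem:descent}(i) and \eqref{eq:step}, the corresponding arguments of these two inner products are bounded and differ by $O(\sigma)$. Thus
\begin{equation}\label{eq:bal}
c\,\xi_j-d\,\zeta_j=2\lambda\tilde h_jL(h_j^+)^T+O(\sigma).
\end{equation}
By \eqref{eq:step} and the positive semidefiniteness of $L$,
\[
c|\xi_j|\lesssim\|w_j^+\|\nu\sigma,\qquad d|\zeta_j|\lesssim\|h_j^+\|\omega\sigma,\qquad
-\tfrac14\|L\|_2\|h_j^+-\tilde h_j\|^2\le\tilde h_jL(h_j^+)^T\lesssim\|h_j^+\|^2+\|h_j^+\|\sigma .
\]
Multiply \eqref{eq:bal} first by $\|w_j^+\|^2$ and then by $\|h_j^+\|^2$, and use $\|w_j^+\|\|h_j^+\|\lesssim1$. We obtain
\begin{equation}\label{eq:radial}
c\|w_j^+\|^2\xi_j\lesssim\omega^2\sigma+1,\qquad d\|h_j^+\|^2\zeta_j\lesssim\nu^2\sigma .
\end{equation}

The gradient of $\log\omega(W)$ has columns $\|w_j\|^2w_j/\omega(W)^4$. By Lemma~\ref{lem:descent}(ii), its Hessian is $O(\omega^{-2})$ on the convex hull of $W^{k-1},W^k,W^{k+1}$. Taylor expansion at $W^{k+1}$ gives
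\[
(u_{k+1}-u_k)-\beta_k(u_k-u_{k-1})=\omega_{k+1}^{-4}\sum_j\|w_j^+\|^2\xi_j+O\Big(\frac{\sigma^2}{\kappa^2}\Big)\lesssim\frac{\sigma+\omega^{-2}}{\kappa^2}.
\]
The left side is also $O(\sigma/\kappa)$, directly from \eqref{eq:step}. The Hessian of $\|h_j\|^4$ is $O(\nu^2)$ on the corresponding convex hull, so in the same way
\[
(v_{j,k+1}-v_{j,k})-\beta_k(v_{j,k}-v_{j,k-1})=4\|h_j^+\|^2\zeta_j+O\Big(\frac{\nu^2\sigma^2}{\omega^2}\Big)\lesssim\frac{\nu^2\sigma}{\omega^2}.
\]
Finally, if $(x_{k+1}-x_k)-\beta_k(x_k-x_{k-1})\le\epsilon$ with $\epsilon\ge0$, then
\[
(1-\beta)(\hat x_{k+1}-\hat x_k)\le(x_{k+1}-x_k)_+-\beta(x_k-x_{k-1})_+\le\epsilon .\qedhere
\]
\end{proof}

\begin{lem}[Growth of the factors]\label{lem:growth}
(i) Each $\|h_j^k\|$ has a finite limit, and $\sum_k\sigma_k/\omega_k^2<\infty$.

(ii) $\omega_k^2E_k\lesssim1$ and $\kappa_k^2E_k\lesssim1$.

(iii) $E_k\lesssim k^{-1/2}$.
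\end{lem}

\begin{proof}
(i) By \eqref{eq:L12} and the concavity of $t^\eta$,
\[
\epsilon_k:=\frac{\sigma_k}{\omega_k^2(1+\nu_k)^2}\lesssim\frac{\sigma_k^2}{E_k^{1-\eta}}\le\frac{E_k^\eta-E_{k+1}^\eta}{\eta},
\]
so $\sum\epsilon_k<\infty$. Let $V_k=1+\sum_j\hat v_{j,k}$, which is $\gtrsim(1+\nu_k)^4$. By \eqref{eq:uv}, $V_{k+1}\le(1+C\epsilon_k)V_k$. Hence $V_k$ and $\nu_k$ are bounded, and $\sum\sigma_k/\omega_k^2<\infty$. Each nonnegative sequence $\hat v_{j,k}$ now has summable positive increments, so it converges. Since $b_k\to0$, so does $v_{j,k}$.

(ii) Let $G_k=\omega_k^2E_k$ and $\Lambda_k=2\hat u_k+\log E_k=\log G_k+o(1)$. Then
\begin{equation}\label{eq:Lambda}
\Lambda_{k+1}-\Lambda_k\le2(\hat u_{k+1}-\hat u_k)-\sigma_k^2/E_k .
\end{equation}
By \eqref{eq:L12}, $1/\kappa_k\lesssim\sigma_k/E_k$. So the second entry of the minimum in \eqref{eq:uv} gives
\[
\hat u_{k+1}-\hat u_k\lesssim\Big(\frac1{\kappa_k}+\frac1{G_k}\Big)\frac{\sigma_k^2}{E_k}.
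\]
Fix $M$ so large that the right side of \eqref{eq:Lambda} is nonpositive when $k$ is large, $\kappa_k\ge M$ and $G_k\ge M$.

If $\kappa_k<M$ and $G_k\ge2C_M$, then \eqref{eq:L3} gives $E_k\le2C_M\sigma_k^{1+\eta}$. The first entry of the minimum then gives
\[
\hat u_{k+1}-\hat u_k\lesssim\sigma_k\le2C_M\sigma_k^\eta\,\frac{\sigma_k^2}{E_k}.
\]
Since $\sigma_k\to0$, the right side of \eqref{eq:Lambda} is again nonpositive for large $k$.

Thus, for large $k$, $\Lambda_k$ can increase only when $G_k<\max\{M,2C_M\}$, and then only by $o(1)$. So $\Lambda_k$ is bounded above and $G_k\lesssim1$. The second claim follows because $\nu_k$ is bounded.

(iii) By \eqref{eq:L12} and (ii), $\sigma_k^2\gtrsim E_k^2/\kappa_k^2\gtrsim E_k^3$. Hence $E_{k+1}^{-2}-E_k^{-2}\ge2\sigma_k^2/E_k^3\gtrsim1$, and we sum over $k$.
\end{proof}

\begin{lem}[Subsequence convergence]\label{lem:cluster}
The balanced forms of the $z^k$ are bounded. Each of their limit points $\bar z$ is a KKT point of $f$ with $f(\bar z)=J_\infty$. Moreover, $\cR_f(z^k)\lesssim E_k^{1/6}$.
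\end{lem}

\begin{proof}
Boundedness follows from Lemma~\ref{lem:descent}(i). For large $k$, let $m=m(k)\ge k$ be the first index with $\kappa_m\sigma_m\le E_k^{1/3}$, allowing $m=\infty$ for the moment. By Lemma~\ref{lem:growth}(ii),
\[
\sum_{k\le i<m}\sigma_i\le E_k^{-1/3}\sum_{i\ge k}\kappa_i\sigma_i^2\lesssim E_k^{-1/3}\sum_{i\ge k}\frac{E_i-E_{i+1}}{\sqrt{E_i}}\le2E_k^{1/6}.
\]
If $m=\infty$, then \eqref{eq:T} makes $\kappa_i$ bounded, so $\kappa_i\sigma_i\to0$, a contradiction. Hence $m$ is finite. Since $\sigma_m\le\sqrt{E_k}$, \eqref{eq:T} gives
\begin{equation}\label{eq:shadow}
\|T^k-T^{m+1}\|\lesssim E_k^{1/6}.
\end{equation}

By \eqref{eq:g}, $g(H^{m+1})\lesssim E_k^{1/3}$, so $\|H^{m+1}L\|\lesssim E_k^{1/6}$. Since $H^{m+1}$ is bounded, Lemma~\ref{lem:sub} shows that at $z^{m+1}$
\begin{equation}\label{eq:approx}
\cR_f\le CE_k^{1/6},\qquad \|w_j\|\nabla_{w_j}f\ge-CE_k^{1/6}\ \text{ on the rows }S_m,\qquad \|h_j\|\nabla_{h_j}f\ge-CE_k^{1/6}.
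\end{equation}
The three left sides are unchanged on passing to the balanced form, so they are continuous functions of $T$. Each term $z_i\partial_if$ is the inner product of a row or column of some $T_j$ with the same row or column of $\sum_lT_l-X$. So $\cR_f$ is Lipschitz in $T$ on bounded sets, and \eqref{eq:shadow} gives $\cR_f(z^k)\lesssim E_k^{1/6}$.

Let the balanced form of $z^k$ tend to $\bar z$ along a subsequence, on which we may take $S_{m(k)}=S$ constant. By \eqref{eq:shadow}, the balanced form of $z^{m+1}$ has the same limit. Thus $\bar W$ is supported on $S$, and $f(\bar z)=\lim\big(J(z^{m+1})-g(H^{m+1})\big)=J_\infty$. The limit of \eqref{eq:approx} gives the KKT conditions for each $j$ with $\bar w_j\bar h_j\ne0$. For the other $j$, both $\bar w_j$ and $\bar h_j$ are zero, so both partial gradients vanish.
\end{proof}

The last lemma does not involve the algorithm. It uses the Puiseux theorem with parameters \cite{Paw} in the following form. Let $U\subset\R^N$ be a nonempty open semialgebraic set, and let $\psi_1,\dots,\psi_l$ be semialgebraic functions on $(0,1)\times U$. Then there are an open ball $U'\subset U$, an integer $m\ge1$ and $\epsilon>0$ with this property: on $(0,\epsilon)\times U'$, each $\psi_i(y^m,x)$ is either identically zero, or an integer power of $y$ times a function that is analytic and nowhere zero on $(-\epsilon,\epsilon)\times U'$.

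\begin{lem}[Generic error bound]\label{lem:generic}
Let $\cZ(X)=\{WH: W,H\ge0,\ \cR_f(W,H)=0\}$, a set that contains $0$. There is a proper algebraic set $\Sigma\subset\R^{p\times n}$, depending only on $p,n,r$, such that for $X\notin\Sigma$ the set $\cZ(X)$ is finite, and for each $M$ there is $C$ with
\[
\dist(WH,\cZ(X))\le C\,\cR_f(W,H)\qquad\text{whenever }W,H\ge0\text{ and }\|WH\|\le M .
\]
\end{lem}

\begin{proof}
Write $Z(z)=WH$. The set of $X$ for which either claim fails is semialgebraic. It suffices to show that it has empty interior, and to let $\Sigma$ be its Zariski closure.

Consider $\mathcal N=\{(Z,Y):Z\in\cZ(Z+Y)\}$. For each of its points, choose semialgebraically a factorization $z$ as in the definition of $\cZ$. Partition $\mathcal N$ into finitely many smooth manifolds on which $z$ is smooth and has constant support. On each of them
\[
\langle Y,dZ\rangle=\sum_i\langle Y,\partial_iZ\rangle\,dz_i=0,
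\]
because for each $i$ either $z_i\equiv0$ or $\langle Y,\partial_iZ\rangle=0$. Taking the exterior derivative shows that the manifold is isotropic for the standard symplectic form on $\R^{2pn}$. So $\dim\mathcal N\le pn$. The fibers of the map $(Z,Y)\mapsto Z+Y$ on $\mathcal N$ are therefore finite outside a set of dimension less than $pn$.

Now suppose that the error bound fails for all $X$ in an open set. Choose semialgebraic maps $M(X)$ and $z(t,X)\ge0$, for $0<t<1$, such that
\begin{equation}\label{eq:bad}
\|Z(z)\|\le M(X),\qquad \cR_f(z)<t\,\dist(Z(z),\cZ(X)).
\end{equation}
The strict inequality forces $\cR_f(z)>0$. Apply the Puiseux theorem to the coordinates of $z$ and put $t=y^m$. Regard $Z$, $\phi=\frac12\|X-Z\|^2$ and $\pi_i=z_i\partial_if(z)$ as functions of $(y,X)$. They have at most poles along $y=0$. For each $X$ they are bounded as $y\downarrow0$, since the rank-one terms are. So they are analytic across $y=0$.

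The chain rule gives
\[
y\,\partial_y\phi=\sum_i\pi_i\,y\,\partial_y\log z_i,\qquad
\nabla_X\phi=X-Z+\sum_i\pi_i\nabla_X\log z_i .
\]
The sums run over the nonzero coordinates, for which $y\,\partial_y\log z_i$ and $\nabla_X\log z_i$ are analytic across $y=0$. Let $y^\ell$ be the highest power of $y$ that divides all the $\pi_i$. By \eqref{eq:bad}, $1\le\ell<\infty$. The first identity shows that $y^\ell$ divides $\phi(y,X)-\phi(0,X)$, and hence also its gradient in $X$. The second then shows that $y^\ell$ divides $Z(y,X)-Z(0,X)$.

Fix $X$ at which some $\pi_i/y^\ell$ is nonzero for $y=0$. Then $\|Z(y,X)-Z(0,X)\|\le C\,\cR_f(z)$ for small $y>0$. Also $Z(0,X)\in\cZ(X)$, because the rank-one terms are bounded and $\cR_f$ is a continuous function of them. This contradicts \eqref{eq:bad}.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:global}
Let $\{z^k\}$ be generated by Algorithm~\ref{alg} from any $z^0\in\cD$, under Assumption~\ref{ass}.

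(i) $H^k$ is bounded and $\Tr(H^kL(H^k)^T)\to0$. If the graph is connected, $H^k$ converges to a matrix with identical columns.

(ii) Either $\sum_k\|z^{k+1}-z^k\|<\infty$ and $z^k$ converges to a critical point of $J$, or $\|W^k\|\to\infty$. The second alternative holds whenever $J_\infty<J^\flat$.

(iii) The balanced forms of the $z^k$ are bounded, and all their limit points are critical points of $J_0$ with value $J_\infty$.

(iv) If $X\notin\Sigma$, then $W^kH^k$ converges to the product $Z^*$ of the factors of a critical point of $J_0$, and $\|W^kH^k-Z^*\|=O(k^{-1/12})$.
\end{theorem}

Since $\Sigma$ does not depend on $L$, part (iv) also applies when the graph is built from $X$.

\begin{proof}
Part (iii) is contained in Lemma~\ref{lem:cluster}.

(i) By (iii), $f(z^k)\to J_\infty$, so $g(H^k)=J(z^k)-f(z^k)\to0$. The row norms of $H^k$ converge by Lemma~\ref{lem:growth}(i). On a connected graph, each row also approaches the ray of nonnegative constant vectors, so it converges.

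(ii) By \eqref{eq:step},
\begin{equation}\label{eq:inv}
|\omega_{k+1}^{-2}-\omega_k^{-2}|\lesssim\frac{\sigma_k}{\kappa_k\omega_k^2}.
\end{equation}
This is summable by Lemmas~\ref{lem:descent}(ii) and~\ref{lem:growth}(i). So $\omega_k$ has a limit in $[1,\infty]$. Suppose that the limit is finite. Then $\sum\sigma_k<\infty$ and $\nu_k\gtrsim1$, so \eqref{eq:step} gives finite length. Passing to the limit in Lemma~\ref{lem:sub}, along a subsequence with $S_k$ constant, shows that $\lim z^k$ is a KKT point of $F$. By (i) it satisfies $HL=0$, so $J_\infty\ge J^\flat$.

(iv) Lemmas~\ref{lem:growth}--\ref{lem:generic} give $\dist(W^kH^k,\cZ(X))\lesssim E_k^{1/6}\lesssim k^{-1/12}$. The set $\cZ(X)$ is finite, and consecutive products differ by $o(1)$ by \eqref{eq:T}. So the nearest point of $\cZ(X)$ is eventually a fixed $Z^*$. By (iii), it comes from a critical point of $J_0$.
\end{proof}

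\begin{theorem}[Convergence rate]\label{thm:rate}
In the setting of Theorem~\ref{thm:global}, let $e_k=J(z^k)-J_\infty$ and $\tau_k=\sum_{i<k}(c_id_i)^{-1}$.

(i) On every run, $e_k=O(k^{-1/2})$.

(ii) If $J_\infty<J^\flat$, then $e_k\asymp\|W^k\|^{-2}\asymp1/\tau_k\gtrsim1/k$.

(iii) If $J_\infty<J^\flat$ and $\inf_kc_k>0$ (the latter is automatic for $\mu>0$), then $e_k\asymp k^{-1/2}$ and $\|W^k\|\asymp k^{1/4}$.

(iv) If $J_\infty<J^\sharp$ and $\mu=0$, then $e_k\asymp k^{-1}$, $\|W^k\|\asymp k^{1/2}$ and $\|H^k\|\asymp k^{-1/2}$. If also $X\notin\Sigma$, then $\|W^kH^k-Z^*\|=O(k^{-1/2})$.
\end{theorem}

Since $J(z^k)$ is nonincreasing, each threshold condition holds as soon as one iterate lies below the threshold.

\begin{proof}
(i) This follows from $e_k\le E_k$ and Lemma~\ref{lem:growth}(iii).

(ii) First, $g(H^k)\gtrsim\omega_k^{-2}$. Otherwise, along a subsequence, $\|T_j^kL\|\lesssim\omega_k\sqrt{g(H^k)}\to0$ for all $j$. A balanced limit point would then have $\bar HL=0$ and value $J_\infty<J^\flat$, which is impossible.

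By \eqref{eq:g}, it follows that $\omega_k^{-2}\lesssim\kappa_k\sigma_k$. So the right side of \eqref{eq:inv} is $\lesssim\sigma_k^2$. Summing from $k$ to $\infty$, and using $\omega_k\to\infty$, gives $\omega_k^{-2}\lesssim E_k$. With Lemma~\ref{lem:growth}(ii), we have $E_k\asymp\omega_k^{-2}$.

Since $\omega_{k+1}/\omega_k\to1$, there is $\alpha>0$ such that $\liminf_kE_{k+m}/E_k\ge\alpha$ for every fixed $m$. Iterating Lemma~\ref{lem:descent}(iii) gives $E_{k+m}\le\frac32e_k+q^mE_k$. Taking $m$ with $q^m<\alpha/2$ shows that $e_k\asymp E_k$.

It remains to compare with $\tau_k$, whose increments are $\asymp\kappa_k^{-2}$. By \eqref{eq:L12},
\begin{equation}\label{eq:clock}
\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{\sigma_k^2}{E_k^2}\gtrsim\frac1{\kappa_k^2},
\end{equation}
so $\tau_k\lesssim1/E_k$. Conversely, by \eqref{eq:step},
\[
\omega_{k+1}^2-\omega_k^2\lesssim\frac{\omega_k^2\sigma_k}{\kappa_k}\lesssim\frac{\sigma_k}{E_k}\cdot\frac1{\kappa_k}.
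\]
Sum this, and use the Cauchy--Schwarz inequality and the first inequality in \eqref{eq:clock}. We get $\omega_k^2\lesssim1+\sqrt{\tau_k/E_k}\lesssim1+\omega_k\sqrt{\tau_k}$, and so $\omega_k^2\lesssim\tau_k$. Finally, $\tau_k\lesssim k$ because $\kappa_k\gtrsim1$.

(iii) Here $\nu_k\asymp1$. By (ii), $\tau_{k+1}-\tau_k\asymp\omega_k^{-2}\asymp1/\tau_k$. Hence $\tau_{k+1}^2-\tau_k^2\asymp1$ and $\tau_k\asymp\sqrt k$.

(iv) Every balanced limit point has $\bar h_jL\ne0$ for all $j$. By compactness, $\|T_j^kL\|\gtrsim1\gtrsim\|T_j^k\|$, so $\|h_j^kL\|\gtrsim\|h_j^k\|$. Thus $\nu_k^2\lesssim g(H^k)\to0$, and \eqref{eq:g} gives $\nu_k^2\lesssim\kappa_k\sigma_k$. By \eqref{eq:step},
\[
|\nu_{k+1}^2-\nu_k^2|\lesssim\nu_k^2\sigma_k/\kappa_k\lesssim\sigma_k^2 .
\]
Summing from $k$ to $\infty$ gives $\nu_k^2\lesssim E_k\lesssim\omega_k^{-2}$. Hence $\kappa_k\asymp1$ and $\tau_k\asymp k$, and the three orders follow from (ii). Lastly,
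\[
\cR_f(z^{k+1})\le\cR_F(z^{k+1})+2\lambda\|L\|_2\|H^{k+1}\|^2\lesssim\sigma_k+\nu_k^2\lesssim k^{-1/2},
\]
and Lemma~\ref{lem:generic} gives the bound on the reconstruction.
\end{proof}

In the first alternative of Theorem~\ref{thm:global}(ii), the usual K\L\ rates also hold. If $J$ has a desingularizing function $Ct^\theta$ at the limit, with $\theta\le\frac12$, then Lemma~\ref{lem:sub} and \eqref{eq:step} give $E_k^{2-2\theta}\lesssim E_k-E_{k+1}$. So $e_k$ decays geometrically for $\theta=\frac12$, and $e_k=O(k^{-1/(1-2\theta)})$ otherwise, as in \cite{WM}.

\section{Examples}

Two small instances show that both ends of the range in Theorem~\ref{thm:rate} occur. In both, $\lambda=1$, and the graph has a single edge, of weight $1$, between the first two samples. The extrapolation rule is arbitrary.

\subsection{Divergence and the rate $1/k$}
Let $r=s=1$ and
\[
X=(1,\ 0),\qquad W^0=3,\qquad H^0=(\tfrac13,\ 0).
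\]
Then $J(z^0)=\frac19<\frac14=J^\flat=J^\sharp$, so $W^k\to\infty$. By Theorem~\ref{thm:rate}, $e_k\asymp1/k$ if $\mu=0$, and $e_k\asymp k^{-1/2}$ if $\mu>0$. Every rate in \cite[Theorem 2]{WM} is $o(1/k)$, so none of them holds for $e_k$ here.

The failure of \cite[Theorem 1]{WM} does not depend on Assumption~\ref{ass}. For any $c_k\ge L_W^k$, $d_k\ge L_H^k$ and $\rho_k\ge0$, the test together with \eqref{eq:W} and \eqref{eq:H} gives $J(z^k)\le\frac19$ for all $k$. On the other hand, a limiting normal to a cone at a point is orthogonal to that point. So a critical point satisfies $2g(H)=\langle H,\nabla_HF\rangle-\langle W,\nabla_WF\rangle=0$, as observed in \cite{Yang}, and its value is at least $\frac14$.

\subsection{The rate $k^{-1/2}$ without a safeguard}
Let $r=s=2$, $\mu=0$ and
\[
X=\begin{pmatrix}1&0&0\\0&0&1\end{pmatrix},\qquad
W^0=\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad
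H^0=\begin{pmatrix}\frac13&0&0\\0&0&1\end{pmatrix}.
\]
Again $J(z^0)=\frac19<\frac14\le J^\flat$. At any point that differs from $z^0$ only in $W_{11},H_{11},H_{12}$, the gradient of $F$ is supported on these three entries. By induction, no other entry ever changes. Hence $c_k\ge\|H^k\|_2^2\ge1$, and Theorem~\ref{thm:rate}(iii) gives $e_k\asymp k^{-1/2}$. The exponent in Theorem~\ref{thm:rate}(i) is therefore optimal for every parameter rule allowed by Assumption~\ref{ass}.

\section{Conclusion}
We have analyzed PALM and accPALM for GNMF\_$\ell_{20}$ without assuming bounded iterates. The factors converge unless the basis matrix escapes to infinity, which it must do once the objective falls below $J^\flat$. In all cases the graph penalty vanishes in the limit, and the objective converges at the sharp rate $O(k^{-1/2})$. Extrapolation with $\beta<1$ does not improve this worst-case order. The reconstruction converges for almost every data matrix. We do not know whether it also converges for every $X\in\Sigma$, and we do not claim that the exponent $1/12$ for the reconstruction is optimal.

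\end{document}
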